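\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{a4wide}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\BP}{\mathcal{BP}}
\newcommand{\FBP}{\mathcal{FBP}}
\newcommand{\OWA}{\mathrm{OWA}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The exponent of bottleneck network problems\\ with uncertain costs and the OWA criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bottleneck network problems with $n$ elements and a fixed number $K$ of cost scenarios are considered. The known exact methods for the Ordered Weighted Averaging (OWA) criterion enumerate vectors of cost thresholds, and we ask how much of this enumeration is necessary. For directed paths, directed cuts and assignments, and for every weight vector with $q\geq 4$ positive weights, the optimal exponent is $q-1$ under the Strong Exponential Time Hypothesis. The problem can be solved in $O(n^{q-1})$ time, with randomization in the case of assignments, but not in $O(n^{q-1-\epsilon})$ time. Unconditionally, these problems can have $n^{K-1-o(1)}$ nondominated cost vectors, which matches the trivial upper bound. Undirected networks behave differently. There is an absolute constant $\delta>0$ such that undirected paths, undirected cuts and spanning trees have only $O(n^{(1-\delta)K})$ nondominated cost vectors, and OWA can be minimized for them in $O(n^{(1-\delta)q+2})$ time.
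\end{abstract}

\section{Introduction}

Let $E$ be a set of $n$ \emph{elements} with nonnegative costs $c(e)$, and let $\Phi\subseteq 2^E$ be a family of \emph{feasible solutions}. The \emph{bottleneck problem} for $\Phi$ is
$$\BP:\;\min_{X\in\Phi}\max_{e\in X}c(e).$$
Its best known instances are network problems, in which $\Phi$ consists of the $s$-$t$ paths (\textsc{Bottleneck Path}), the $s$-$t$ cuts (\textsc{Bottleneck Cut}) or the spanning trees (\textsc{Bottleneck Spanning Tree}) of a graph, or of the perfect matchings of a bipartite graph (\textsc{Bottleneck Assignment}). Each can be solved by the \emph{threshold method}~\cite{EF70}: discard the elements whose cost exceeds a threshold, and look for a feasible solution among the rest. This last task will be denoted by $\FBP$, and its running time by $f(n)$.

Uncertain costs are often described by a list of $K$ \emph{scenarios}~\cite{KY97}. A solution then has $K$ bottleneck costs, which can be aggregated by Yager's \emph{Ordered Weighted Averaging} operator~\cite{YA88}. This model was studied by Kasperski and Zieli\'nski~\cite{KZ13}. They proved that the four network problems are strongly NP-hard when $K$ is a part of the input. For constant $K$ they gave an $O(n^Kf(n))$ algorithm, which tries every combination of $K$ thresholds.

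The same idea is the standard tool in multiobjective optimization with several bottleneck objectives. Gorski, Klamroth and Ruzika~\cite{GKR12} and Bornstein et al.~\cite{BMPP12} generate the nondominated cost vectors by putting thresholds on all objectives but one. This leads to $O(n^{K-1})$ single-objective problems, and so to time bounds of order $n^K$ or more. It also shows that at most $n^{K-1}$ cost vectors are nondominated.

These bounds hold for every family $\Phi$ and make no use of the network. The authors of~\cite{KZ13} expected that the structure of a particular problem would allow some of their general results to be refined. There is room for this, since the obvious hard instances, in which the scenarios conflict in pairs, have only about $n^{\lfloor K/2\rfloor}$ nondominated vectors. To our knowledge, the true exponent has not been determined for any of the four problems.

We show that the answer depends on whether the network is directed. In Section~\ref{secalg} we solve all four problems in $O(n^{q-1})$ time when $q\geq 4$ of the OWA weights are positive. In Section~\ref{sechard} we prove that this exponent is optimal for paths and cuts in acyclic digraphs and for assignments, assuming the Strong Exponential Time Hypothesis. The proof builds a digraph of almost linear size which adds $K$ thresholds. The same digraph yields $n^{K-1-o(1)}$ nondominated vectors, with no complexity assumption. In Section~\ref{secund} we prove that nothing of this kind is possible for undirected paths, undirected cuts or spanning trees. For them the exponent drops by a constant fraction of the number of scenarios. The fraction we obtain is small, namely $10^{-4}$, and the exact exponent in the undirected case remains open.

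\section{Problem formulation}

Write $[K]=\{1,\dots,K\}$ and $\one=(1,\dots,1)$. Let $c_j(e)\geq 0$ be the cost of $e$ under scenario $j\in[K]$. The \emph{cost vector} $F(X)$ of a solution $X$ has the components $F_j(X)=\max_{e\in X}c_j(e)$. The \emph{Pareto front} is the set of the componentwise minimal vectors in $\{F(X):X\in\Phi\}$. Let $w_1,\dots,w_K$ be nonnegative rational weights with sum~1, and let $F_{(k)}(X)$ be the $k$th largest component of $F(X)$. We study the problem
$$\textsc{Min-Owa}~\BP:\;\min_{X\in\Phi}\OWA(X),\qquad \OWA(X)=\sum_{k\in[K]}w_kF_{(k)}(X).$$
With equal weights it is called \textsc{Min-Average}~$\BP$. The number of positive weights is denoted by~$q$.

Throughout the paper $K$ and the weights are fixed, and the constants in $O(\cdot)$ may depend on them. Operations on costs and on $O(\log n)$-bit numbers take unit time. We assume that $\Phi$ and its members are nonempty. Graphs have $O(n)$ nodes and may have parallel edges. An $s$-$t$ cut is the set of arcs or edges leaving a node set that contains $s$ but not~$t$.

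Sort the elements by nondecreasing cost under scenario $j$, and let $\pi_j(e)\in[n]$ be the position of $e$ in this order. For a \emph{threshold vector} $x\in\{0,\dots,n\}^K$ put
$$E(x)=\{e\in E:\ \pi_j(e)\leq x_j\text{ for all }j\in[K]\}.$$
We call $x$ \emph{feasible} if $E(x)$ contains a member of $\Phi$. In that case $x\geq\one$, and we let $\tau(x)$ be the vector whose $j$th component is the $x_j$th smallest cost under scenario~$j$. A \emph{complete list} is a list of feasible vectors which includes all the minimal feasible vectors.

\begin{lem}\label{lemlist}
Let $L$ be a complete list. Then the Pareto front is contained in $\tau(L)$. If $g$ is nondecreasing and $x$ minimizes $g(\tau(x))$ over $L$, then every solution $X\subseteq E(x)$ minimizes $g(F(X))$ over $\Phi$.
\end{lem}
\begin{proof}
For $X\in\Phi$, the vector $x'$ with $x'_j=\max_{e\in X}\pi_j(e)$ is feasible and $\tau(x')=F(X)$. So some $x\in L$ satisfies $\tau(x)\leq F(X)$. Conversely, every solution contained in $E(x)$ has cost vector at most $\tau(x)$. Both claims follow.
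\end{proof}

The next lemma shows that the exponent depends on $q$ rather than on $K$. Its first part extends the treatment of the Hurwicz criterion in~\cite{KZ13}.

\begin{lem}\label{lemq}
(a) \textsc{Min-Owa}~$\BP$ can be solved by computing complete lists for $K!$ instances with the same $\Phi$ and $q$ scenarios, scanning them, and solving $\FBP$ once.

(b) \textsc{Min-Average}~$\BP$ with $q$ scenarios reduces in linear time to \textsc{Min-Owa}~$\BP$ with the same $\Phi$.
\end{lem}
\begin{proof}
Let $k_1<\dots<k_q$ be the indices of the positive weights.

(a) For a permutation $\sigma$ of $[K]$ define $q$ scenarios by $c^\sigma_j(e)=\max_{k\geq k_j}c_{\sigma(k)}(e)$. The corresponding bottleneck cost $F_j^\sigma(X)$ is the maximum of all but $k_j-1$ components of $F(X)$. Hence $F^\sigma_j(X)\geq F_{(k_j)}(X)$, with equality for all $j$ if $\sigma$ sorts $F(X)$ in nonincreasing order. Thus $\OWA(X)=\min_\sigma\sum_{j\in[q]}w_{k_j}F^\sigma_j(X)$, and Lemma~\ref{lemlist} applies to each $\sigma$.

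(b) Given $c_1,\dots,c_q$, take $M>\max_{j,e}c_j(e)/w_{k_j}$. Let $e$ cost $(K-k_j)M+c_j(e)/w_{k_j}$ under the new scenario $k_j$, and $(K-k)M$ under each remaining scenario $k$. The new bottleneck costs of any solution decrease with the scenario index. So its OWA value equals $\sum_{j\in[q]}F_j(X)$ plus a constant.
\end{proof}

\section{General algorithm}\label{secalg}

We first show that the boundary of the set of feasible threshold vectors can be explored at constant amortized cost per point. The network is repeatedly compressed to the elements whose status is still unknown. This device comes from offline dynamic graph algorithms~\cite{EP94,LS13} and from algebraic matching algorithms~\cite{HA09}. We use the fact that the transitive closure of a digraph on $r$ nodes, and the determinant and inverse of an $r\times r$ matrix over a field, can be computed in $O(r^{2.81})$ operations~\cite{AHU74}.

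\begin{thm}\label{thmalg}
For \textsc{Bottleneck Path} and \textsc{Bottleneck Cut} (directed or undirected), \textsc{Bottleneck Spanning Tree} and \textsc{Bottleneck Assignment}, a complete list can be computed in $O(n^{K-1}+n^{2.81})$ time. For \textsc{Bottleneck Assignment} the algorithm is randomized and fails with probability at most $1/n$.
\end{thm}
\begin{proof}
Let $N$ be the least power of two with $N\geq n$, and extend the definition of $E(x)$ to $\{0,\dots,N\}^K$. For a power of two $r\leq N$, a \emph{cube} of side $r$ is a subset $\{x:l\leq x\leq u\}$ of this grid with $l\in r\mathbb{Z}^K$ and $u=l+r\one$. If $r>1$, it is the union of $2^K$ cubes of side $r/2$, its \emph{children}. A cube is \emph{active} if $l$ is infeasible and $u$ is feasible.

The whole grid is active, and so is the parent of any active cube. Every minimal feasible vector is the upper corner of an active cube of side~1. We visit the active cubes from the top down, and list the upper corners of those of side~1, omitting corners outside $\{0,\dots,n\}^K$.

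Two active cubes cannot be translates of each other along $\one$, since the feasible corner of one would lie below the infeasible corner of the other. Each class of such translates has a member with some $l_j=0$. Hence at most $K(N/r)^{K-1}$ cubes of side $r$ are active.

With an active cube we store the set $U=E(u)\setminus E(l)$, which has at most $Kr$ elements. The corresponding set of a child is a subset of $U$. Let $T$ be the set of the ends of the elements of $U$, together with $s$ and $t$ for paths and cuts. We also store a \emph{summary}, from which both corners of a child can be tested, and the summary of an active child computed, in $O(r^{2.81})$ time.

For paths, the summary is the reachability relation on $T$ in $E(l)$. If $x$ lies in the cube, reachability on $T$ in $E(x)$ is the transitive closure of the summary together with $U\cap E(x)$. For cuts, $x$ is feasible exactly when $t$ is not reachable from $s$ in $E\setminus E(x)$. So we store reachability in $E\setminus E(u)$ and add $U\setminus E(x)$. An undirected edge is treated as two opposite arcs. For spanning trees we use the same summary as for paths. In an active cube every component of $E(l)$ meets $T$, so $x$ is feasible exactly when $E(x)$ connects all of~$T$.

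For assignments, take a prime $p\geq n^2(N+1)^K$ bounded by a polynomial in $n$, and choose independent uniform $z_e\in\mathbb{F}_p$. Let $A(x)$ be the biadjacency matrix in which each $e\in E(x)$ contributes $z_e$ to its entry. As a polynomial in the $z_e$, $\det A(x)$ has degree at most $n$ and is nonzero exactly when $x$ is feasible. A nonzero polynomial of degree at most $n$ vanishes with probability at most $n/p$~\cite{SC80}. So, with probability at least $1-1/n$, nonsingularity of $A(x)$ is equivalent to feasibility for all $x$ simultaneously.

The summary is the submatrix of $A(u)^{-1}$ indexed by $T$. For $x$ in the cube write $A(x)=A(u)-PR$, where $P$ has one column and $R$ has one row for each $e\in U\setminus E(x)$. The column is the unit vector of the left end of $e$, and the row is $z_e$ times the unit vector of its right end. Put $C=I-RA(u)^{-1}P$. Then $\det A(x)=\det A(u)\det C$, and if $C$ is nonsingular, then
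$$A(x)^{-1}=A(u)^{-1}+A(u)^{-1}PC^{-1}RA(u)^{-1}.$$
Computing $C$ and the entries of $A(x)^{-1}$ indexed by $T$ requires only the summary and matrices of order $O(r)$.

In every case the summary of the whole grid takes $O(n^{2.81})$ time. The total time is therefore of order $\sum_r(N/r)^{K-1}r^{2.81}$, where $r=1,2,4,\dots,N$. This geometric sum is $O(n^{K-1}+n^{2.81})$.
\end{proof}

Since $\FBP$ takes $O(n^2)$ time for each of these problems, Lemma~\ref{lemq}(a) gives the following corollary.

\begin{cor}\label{coralg}
For the problems in Theorem~\ref{thmalg} and $q\geq4$, \textsc{Min-Owa}~$\BP$ is solvable in $O(n^{q-1})$ time.
\end{cor}

\section{Hard cases}\label{sechard}

To match Theorem~\ref{thmalg} we would like a network in which $x$ is feasible exactly when $x_1+\dots+x_K$ reaches a given number. The obvious network keeps track of the partial sums. Its size is quadratic in the range of the thresholds, which halves the exponent. We will instead add the thresholds digit by digit.

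The difficulty is that an arc can only certify a lower bound on a threshold, whereas reading a low digit requires the exact values of the higher ones. We get the missing upper bounds as follows: if some digits have a known sum, then lower bounds on all but one of them give an upper bound on the last. This principle is familiar from monotone circuits for slice functions (see~\cite{WE87}) and from inductive counting~\cite{IM88}.

Let $K\geq2$, $Q\geq2$, $d\geq1$ and $b=Q-1$. A \emph{word} is a member of $\{0,\dots,b\}^d$. Words are ordered lexicographically, and the function $\val(a)=\sum_{i\in[d]}a_i(KQ)^{d-i}$ is strictly increasing in this order. Put $B=\val(b\cdots b)$. A \emph{state} is a tuple of words $y=(y_1,\dots,y_K)$, and $y_{ji}$ is the $i$th digit of $y_j$. Define
$$S_i(y)=\sum_{j\in[K]}y_{ji},\qquad \val(y)=\sum_{j\in[K]}\val(y_j)=\sum_{i\in[d]}S_i(y)(KQ)^{d-i}.$$
Level $i$ of $y$ is \emph{balanced} if $S_i(y)=b$, and $y$ is balanced if all its levels are. Since $0\leq S_i(y)<KQ$, we have the following property.
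\begin{itemize}
\item[($*$)] If $y$ is balanced, then $\val(y)=B$. Otherwise $\val(y)-B$ is nonzero and has the sign of $S_i(y)-b$, where $i$ is the first unbalanced level.
\end{itemize}

A \emph{test network} is an acyclic digraph in which each arc either is \emph{free} or carries a test ``$y_j\geq a$'' for some $j\in[K]$ and some word $a$. An arc is \emph{open} at $y$ if it is free or its test holds. Reachability at $y$ refers to the open arcs.

\begin{lem}\label{lemnet}
For $i\in[d]$, $j\in[K]$ and $\beta\in\{b,b+1\}$ there is a test network $N(i,j,\beta)$ with at most $3K^iQ^{i+1}$ arcs, one entry node, and exit nodes indexed by $\{0,\dots,b\}^i$, with the following properties at every state $y$ whose levels $1,\dots,i-1$ are balanced.
\begin{enumerate}
\item[(a)] Some exit is reachable from the entry if and only if $S_i(y)\geq\beta$.
\item[(b)] If $S_i(y)=\beta$, then the only reachable exit is $y_{j1}\cdots y_{ji}$.
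\end{enumerate}
\end{lem}
\begin{proof}
We use induction on $i$. Let $N(0,k,b)$ be a single node, which is both the entry and the exit indexed by the empty string.

To build $N(i,j,\beta)$, list $[K]$ as $k_1,\dots,k_K$ with $k_K=j$. Create \emph{counter nodes} $(h,z)$ for $h\in[K]$ and $0\leq z\leq\beta$, and $Q^i$ exit nodes. The entry is $(1,\beta)$. For each counter node $(h,z)$ take a new copy of $N(i-1,k_h,b)$ and identify its entry with $(h,z)$. From each exit $p$ of this copy draw the following arcs.
\begin{itemize}
\item If $h<K$, then for each $0\leq\ell\leq\min\{z,b\}$ draw an arc to $(h+1,z-\ell)$ with the test $y_{k_h}\geq p\,\ell\,0\cdots0$.
\item If $h=K$ and $z\leq b$, then draw an arc to the exit $p\,z$ with the test $y_j\geq p\,z\,0\cdots0$.
\end{itemize}
Here juxtaposition denotes concatenation. The resulting digraph is acyclic.

Suppose that the levels $1,\dots,i-1$ of $y$ are balanced. By induction, exactly one exit of a copy of $N(i-1,k,b)$ is reachable from its entry, namely the prefix $p$ of $y_k$ of length $i-1$. For this $p$, the test $y_k\geq p\,\ell\,0\cdots0$ holds exactly when $\ell\leq y_{ki}$. So an open path from the entry to an exit determines a decomposition
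$$\beta=\ell_1+\dots+\ell_K,\qquad 0\leq\ell_h\leq y_{k_hi},$$
and it ends at the exit $y_{j1}\cdots y_{j,i-1}\,\ell_K$. Every such decomposition arises from an open path. A decomposition exists if and only if $S_i(y)\geq\beta$, and $S_i(y)=\beta$ forces $\ell_K=y_{ji}$. This proves (a) and~(b).

Let $A_i$ be the number of arcs for $\beta=b$. Then $A_0=0$ and $A_i\leq KQ(A_{i-1}+Q^i)$, which gives $A_i\leq Q^{i+1}(K+\dots+K^i)\leq2K^iQ^{i+1}$. For $\beta=b+1$ the outermost step has $K(Q+1)$ counter nodes in place of $KQ$, so the bound grows by a factor of at most $3/2$.
\end{proof}

A \emph{clause} is a tuple $(W_1,\dots,W_K)$ of sets of words, not all empty. A state $y$ \emph{satisfies} it if $y_j\in W_j$ for some~$j$. By the \emph{directed problems} we mean \textsc{Bottleneck Path} and \textsc{Bottleneck Cut} in acyclic digraphs, and \textsc{Bottleneck Assignment}.

\begin{lem}\label{lemred}
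Let $m\geq0$ clauses be given, and let $Y$ be the set of the balanced states which satisfy all of them. For each directed problem one can construct an instance with $K$ scenarios and $O((m+1)K^dQ^{d+1})$ elements, and a number $D$, such that every solution has $\sum_jF_j(X)\geq D$ and exactly $|Y|$ cost vectors have sum~$D$.
\end{lem}
\begin{proof}
Let the \emph{block} $N(i,j,\beta)[W]$ be $N(i,j,\beta)$ with a new source, a free arc from the source to the entry, a new sink, and free arcs from the exits in $W$ to the sink. We write $[\mathrm{all}]$ if $W$ contains every exit. Blocks will be combined in series and in parallel. The resulting network \emph{accepts} $y$ if its sink $t$ is reachable from its source $s$ at $y$, and \emph{rejects} $y$ otherwise. By Lemma~\ref{lemnet}, $N(d,j,b)[W]$ accepts a balanced state $y$ exactly when $y_j\in W$.

\emph{Paths.} For each clause put the $K$ blocks $N(d,j,b)[W_j]$ in parallel. Connect these $m$ networks and the blocks $N(i,1,b)[\mathrm{all}]$, $i\in[d]$, in series. If $y$ is accepted and $i$ is its first unbalanced level, then $S_i(y)>b$ by Lemma~\ref{lemnet}(a). So, by ($*$), every accepted state has $\val(y)\geq B$, and the accepted states with $\val(y)=B$ are precisely the members of~$Y$.

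Give an arc with the test $y_j\geq a$ the cost $\val(a)$ under scenario $j$. All other costs are~0. For an $s$-$t$ path $X$, let $y_j$ be the largest word in a test of coordinate $j$ on $X$, or $0\cdots0$ if there is none. Then $y$ is accepted and $F_j(X)=\val(y_j)$ for all $j$. Conversely, if $y$ is accepted, then an open path has $F_j(X)\leq\val(y_j)$ for all $j$. The claim follows with $D=B$.

\emph{Assignments.} Start from the digraph for paths. Create a left node $v'$ for each $v\neq t$ and a right node $v''$ for each $v\neq s$. Each arc $(u,v)$ gives an edge $u'v''$ with the same costs, and each $v\neq s,t$ gives an edge $v'v''$ of cost~0. The arcs used by a perfect matching form an $s$-$t$ path together with directed cycles, and the digraph has no cycles. Every $s$-$t$ path arises in this way, so the cost vectors are the same as for paths.

\emph{Cuts.} For each clause put the $K$ blocks $N(d,j,b)[\overline{W}_j]$ in series, where $\overline W_j$ is the complement of $W_j$. Connect these $m$ networks and the blocks $N(i,1,b+1)[\mathrm{all}]$, $i\in[d]$, in parallel. By ($*$) and Lemma~\ref{lemnet}(a), every state with $\val(y)>B$ is accepted. The rejected states with $\val(y)=B$ are precisely the members of~$Y$.

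Free arcs and arcs testing the word $0\cdots0$ get the cost $KB$ under all scenarios. An arc with any other test $y_j\geq a$ gets the cost $B-\val(a^-)$ under scenario $j$ and 0 under the others, where $a^-$ is the word preceding $a$. Put $D=(K-1)B$. A cut which contains an arc of the first kind has cost sum greater than $D$. For any other cut $X$, let $y_j$ be the smallest of the words $a^-$ over the tests $y_j\geq a$ in $X$, or $b\cdots b$ if there is none. No arc of $X$ is open at $y$, so $y$ is rejected. Moreover $F_j(X)=B-\val(y_j)$, and hence $\sum_jF_j(X)=KB-\val(y)\geq D$. Conversely, if $y$ is rejected, then the arcs leaving the set of nodes reachable from $s$ are not open. They form a cut with $F_j(X)\leq B-\val(y_j)$ for all $j$. The claim follows.
\end{proof}

\begin{thm}\label{thmfront}
For every $K\geq2$ and all large $n$, each directed problem has an instance with $K$ scenarios and at most $n$ elements whose Pareto front has at least $n^{K-1}2^{-O(\sqrt{\log n})}$ vectors.
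\end{thm}
\begin{proof}
Apply Lemma~\ref{lemred} with $m=0$ and $Q=2^d$, where $d$ is the largest integer for which the size bound of the lemma is at most $n$. Then $\log_2n=d^2+O(d)$. Cost vectors of minimum sum are nondominated, and their number is
$$|Y|=\binom{Q+K-2}{K-1}^d\geq\left(\frac{Q^{K-1}}{(K-1)!}\right)^d=2^{(K-1)d^2-O(d)},$$
as required.
\end{proof}

The \emph{Strong Exponential Time Hypothesis} (SETH)~\cite{IP01} asserts that for every $\eta>0$ there is $k$ such that $k$-SAT with $\nu$ variables cannot be solved in $O(2^{(1-\eta)\nu})$ time. We take it to include randomized algorithms with bounded error. Our reductions are deterministic, so the deterministic version suffices to exclude deterministic algorithms. As is usual in reductions from SETH (see, e.g.,~\cite{PW10}), we split the variables into groups.

\begin{thm}\label{thmseth}
Fix any weight vector with $q\geq3$ positive weights and any $\epsilon>0$. Under SETH, \textsc{Min-Owa}~$\BP$ cannot be solved in $O(n^{q-1-\epsilon})$ time for any of the directed problems.
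\end{thm}
\begin{proof}
By Lemma~\ref{lemq}(b) it is enough to consider \textsc{Min-Average}~$\BP$ with $K=q$, and we may assume $\epsilon<1$. Fix $d\geq2$ such that $(1+1/d)(K-1-\epsilon)<K-1$.

Take a CNF formula with $\nu$ variables and $m\geq1$ nonempty clauses. Put $\lambda=\lceil\nu/((K-1)d)\rceil$ and $Q=K2^\lambda$. Divide the variables into groups of size at most $\lambda$, indexed by $(j,i)\in[K-1]\times[d]$. A state encodes the truth assignment in which group $(j,i)$ is given by the lowest bits of $y_{ji}$. Every truth assignment is encoded by a balanced state. Indeed, we can take $y_{ji}<2^\lambda$ for $j<K$ and set $y_{Ki}=b-\sum_{j<K}y_{ji}\geq0$.

For each clause of the formula and each $j<K$, let $W_j$ be the set of the words $y_j$ which make one of its literals true, and let $W_K=\emptyset$. Then $Y\neq\emptyset$ if and only if the formula is satisfiable. Lemma~\ref{lemred} gives an instance with
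$$n=O\big(m\,2^{\nu(1+1/d)/(K-1)}\big)$$
elements, whose minimum cost sum equals $D$ exactly in that case. The construction takes time within a polynomial factor (in $\nu$ and $m$) of this bound, and $(1+1/d)/(K-1)\leq3/4$. An $O(n^{K-1-\epsilon})$ algorithm would thus decide satisfiability in $2^{(1-\eta)\nu}(\nu m)^{O(1)}$ time, with $\eta>0$ independent of the clause length.
\end{proof}

\begin{cor}
Under SETH, the exponent $q-1$ in Corollary~\ref{coralg} is optimal for each directed problem and each weight vector with $q\geq4$.
\end{cor}

By the \emph{undirected problems} we mean \textsc{Bottleneck Path} and \textsc{Bottleneck Cut} in undirected graphs, and \textsc{Bottleneck Spanning Tree}. For them we record the simple bound obtained by pairing the scenarios.

\begin{thm}\label{thmpairs}
Each undirected problem has instances whose Pareto front has $\Omega(n^{\lfloor K/2\rfloor})$ vectors. If $q\geq4$ and $\epsilon>0$, then under SETH \textsc{Min-Owa}~$\BP$ cannot be solved in $O(n^{\lfloor q/2\rfloor-\epsilon})$ time for any of these problems.
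\end{thm}
\begin{proof}
We may assume $k=\lfloor K/2\rfloor\geq1$. For $j\in[k]$ and $a\in[M]$, an element of \emph{type} $(j,a)$ costs $a$ under scenario $2j-1$, costs $M-a$ under scenario $2j$, and costs 0 otherwise. Form $k$ groups, the $j$th of which has one element of each type $(j,a)$. For paths and spanning trees, make each group a bundle of parallel edges and connect the bundles in series. For cuts, make the groups internally disjoint $s$-$t$ paths. In all cases every solution meets each group, and every choice of one element per group is a solution.

The cost sum of a solution is at least $kM$. Equality holds exactly when, for each $j$, all its elements with first index $j$ have the same type. This gives $M^k$ nondominated vectors with $n=kM$.

For the second claim we may again take $K=q$ and equal weights. Split the $\nu$ variables of a formula evenly into $k$ parts, put $M=2^{\lceil\nu/k\rceil}$, and let $(j,a)$ encode a truth assignment to part $j$. For each of the $m$ clauses add a group with one element of each type that satisfies it. The minimum cost sum is $kM$ if and only if the formula is satisfiable. Since $n=O(m2^{\nu/k})$ and $k\geq2$, the claim follows.
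\end{proof}

\section{Algorithm for undirected networks}\label{secund}

We now show that Theorems~\ref{thmfront} and~\ref{thmseth} have no undirected analogues when the number of scenarios is large. We cut the grid of threshold vectors into boxes within which the scenarios do not interact, in the spirit of the algorithm of Overmars and Yap for Klee's measure problem~\cite{OY91}.

Few boxes are needed because the graph shrinks faster than the box. If the graph has low rank, many edges soon close cycles. If it has high rank, it has many nodes of small degree, and their edges soon become bridges. This resembles the shrinkage of Boolean formulas~\cite{SU61}, which Santhanam~\cite{SA10} used to speed up exhaustive search. In our setting, however, the edges cannot be fixed independently, since all of them are controlled by just $K$ numbers.

A \emph{colored graph} $H$ is an undirected graph, possibly with loops and parallel edges, in which each edge $e$ has a color $j(e)\in[K]$ and a position $p(e)\in[n]$. For $x\in\{0,\dots,n\}^K$ let $H(x)=\{e:p(e)\leq x_{j(e)}\}$. Let $\rho(x)$ be the \emph{rank} of $H(x)$, that is, the size of its largest forest. A \emph{box} is a product of $K$ integer intervals. A function is \emph{separable} on a box if it has the form $\sum_j\psi_j(x_j)$ there. We write $x[j\to a]$ for $x$ with its $j$th coordinate replaced by~$a$. From now on $\delta=10^{-4}$.

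\begin{thm}\label{thmpart}
For a colored graph $H$ with $O(n)$ edges, the grid $\{0,\dots,n\}^K$ can be partitioned, in $O(n^{(1-\delta)K+2})$ time, into $O(n^{(1-\delta)K})$ boxes on each of which $\rho$ is separable. If $H$ is a disjoint union of two graphs, then the rank function of each of them is separable on these boxes.
\end{thm}

The proof uses two known inequalities for independent random variables $a_1,\dots,a_K$. By Hoeffding's inequality~\cite{HO63}, if each $a_j$ lies in an interval of length $h$, then their sum is at least $\gamma Kh$ below its mean with probability at most $\exp(-2\gamma^2K)$. By Finner's inequality~\cite{FI92}, if $f_v$ are nonnegative functions of these variables and each $a_j$ affects at most $r$ of them, then
\begin{equation}\label{finner}
\Ex\prod_vf_v^{1/r}\leq\prod_v(\Ex f_v)^{1/r}.
\end{equation}

\begin{proof}
We may assume that edges of the same color have distinct positions. Otherwise renumber each color class in order of position, and replace $x_j$ by the number of edges of color $j$ in $H(x)$. The new grid has side $O(n)$. Preimages of boxes under this substitution are boxes or empty, and separability is preserved.

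\emph{Live edges.} The \emph{gain} of an edge $e$ of color $j$ is
$$g_e(x)=\rho(x[j\to p(e)])-\rho(x[j\to p(e)-1]).$$
It equals 0 if the ends of $e$ are connected in $H(x[j\to p(e)-1])$, and 1 otherwise. It does not depend on $x_j$ and is nonincreasing in the other coordinates.

In a box with lower corner $l$ and upper corner $u$, call $e$ \emph{present} if $p(e)\leq l_j$, \emph{absent} if $p(e)>u_j$, and \emph{undecided} otherwise. An undecided edge is \emph{live} if its gain is not constant on the box, which means that $g_e(l)=1$ and $g_e(u)=0$. An edge which is live in a subbox is also live in the box. If a box has no live edges, then on this box $\rho(x)-\rho(l)$ is the sum of the constant gains of the undecided edges in $H(x)$. So $\rho$ is separable. The same holds for each part of a disjoint union, because the gain of an edge depends only on its own part.

\emph{The algorithm.} Let $h=10^4$. A \emph{round} starts with a box which has fewer than $m$ live edges of each color, where $m\geq h$ is a power of $h$. Put $m'=m/h$. The round has steps $j=1,\dots,K$. In step $j$ each current box is split as follows. Let $f_1,\dots,f_k$ be its live edges of color $j$, in order of position. Cut its $j$th interval just below each of $p(f_{m'}),p(f_{2m'}),\dots$. This gives $\lfloor k/m'\rfloor+1\leq h$ subboxes, numbered $0,1,\dots$ from below. In subbox $i$ the edges $f_1,\dots,f_{im'}$ are present and the edges $f_{(i+1)m'},\dots,f_k$ are absent.

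Call the boxes obtained after step $K$ the \emph{outcomes} of the round. Each has fewer than $m'$ live edges of every color. We will prove that
\begin{equation}\label{claim}
\text{a round has at most }h^K\exp(-0.00095K)\text{ outcomes.}
\end{equation}
Since $\delta\ln h<0.00095$, this is at most $h^{(1-\delta)K}$. Start with the whole grid and with the least power $h^R$ exceeding the number of edges. After $R$ levels of rounds no live edges remain, and there are at most $h^{(1-\delta)KR}=O(n^{(1-\delta)K})$ boxes. The number of intermediate boxes is of the same order. The live edges of a box are found by $O(n)$ connectivity tests, in $O(n^2)$ time. So it remains to prove~(\ref{claim}).

\emph{Removing the other edges.} Consider the box with which a round starts, and an edge $e$ of color $j$ which is not live in it. If $e$ is absent, delete it, and if it is present, contract it. This changes $\rho$ on the box by a constant. If $e$ is undecided with gain 0, delete it. This leaves $\rho$ unchanged, since whenever $e\in H(x)$, its ends are connected in $H(x[j\to p(e)-1])\subseteq H(x)\setminus\{e\}$. If $e$ is undecided with gain 1, contract it. This lowers $\rho(x)$ by 1 when $e\in H(x)$. Otherwise $H(x)\subseteq H(x[j\to p(e)-1])$ does not connect the ends of $e$, and $\rho(x)$ is unchanged.

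None of these operations alters the gain of another undecided edge on the box, so none alters the course of the round. After performing them one at a time, we may assume that all edges of $H$ are live at the start of the round. Then $H$ has no loops and has fewer than $m$ edges of each color. We also discard its isolated nodes.

\emph{Case 1: the rank of $H$ is at most $0.47Km$.} An outcome is determined by the numbers $i_1,\dots,i_K\in\{0,\dots,h-1\}$ of the subboxes chosen in the $K$ steps. Passing to subbox $i_j$ raises only the $j$th coordinate of the lower corner $l$. It makes $i_jm'$ live edges present, and each of them has gain 1 at $l$. So $\rho(l)$ grows by at least $i_jm'$, and therefore $\sum_ji_j\leq0.47Kh$. For a uniformly random sequence in $\{0,\dots,h-1\}^K$ the mean of this sum is $0.49995Kh$. By Hoeffding's inequality there are at most $h^K\exp(-2\cdot0.02995^2K)\leq h^K\exp(-0.0017K)$ outcomes.

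\emph{Case 2: the rank of $H$ exceeds $0.47Km$.} Then $H$ has more than $0.47Km$ nodes. If $e$ is the $r$th edge of its color in $H$, put $\beta(e)=\lfloor r/m'\rfloor\in\{0,\dots,h-1\}$.

We give each outcome a \emph{label} $a\in[h]^K$. Suppose that subbox $i$ was chosen in step $j$. If it was the last subbox, let $a_j=h$. Otherwise let $a_j=\beta(f_{(i+1)m'})$. The values $\beta(f_{m'}),\beta(f_{2m'}),\dots$ are positive and strictly increasing, so distinct outcomes have distinct labels. Let $L$ be the set of the labels of the outcomes. If $e$ has color $j$ and $a_j<\beta(e)$, then $e$ comes after $f_{(i+1)m'}$, and so $e$ is absent after step~$j$.

For a node $v$ let $j(v)$ be the largest color of an edge at $v$, and let $e_v$ be the first edge of this color at $v$. For any $a\in[h]^K$ put $I_v(a)=1$ if $a_{j(e)}<\beta(e)$ for all edges $e$ at $v$ of color less than $j(v)$, and $I_v(a)=0$ otherwise. Let $Z(a)=\sum_vI_v(a)$. We will show that few outcomes have large $Z$, and that few vectors in $[h]^K$ have small~$Z$.

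Consider an outcome with label $a$, and let $k_j$ be the number of live edges of color $j$ at the start of step $j$ on the way to this outcome. If $I_v(a)=1$, then at the start of step $j(v)$ all edges at $v$ of other colors are absent. So $v$ is isolated in $H(x[j(v)\to p(e_v)-1])$ for every $x$ in the current box, and $e_v$ is not live. An edge equals $e_v$ for at most two nodes $v$, so $\sum_jk_j\leq Km-Z(a)/2$. The number of subboxes in step $j$ is at most
$$k_j/m'+1=h\,(k_j/m+1/h)\leq h\exp(k_j/m-1+1/h).$$
If we choose a uniformly random subbox in every step, we therefore reach this outcome with probability at least $h^{-K}\exp(Z(a)/(2m)-K/h)$. The probabilities of the outcomes add up to 1, so
\begin{equation}\label{plus}
\sum_{a\in L}\exp\Big(\frac{Z(a)}{2m}\Big)\leq h^K\exp(0.0001K).
\end{equation}

Now let $a$ be uniform in $[h]^K$. Call $v$ \emph{good} if $\beta(e)\geq2$ for all edges $e$ at $v$. Fewer than $2Km'$ edges have $\beta(e)\leq1$, so the number $G$ of good nodes is at least $0.47Km-4Km'=0.4696Km$. For a good node $v$ and an edge $e$ at $v$, the event $a_{j(e)}<\beta(e)$ has probability $(\beta(e)-1)/h$. These events are nested within a color and independent across colors. Hence
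$$\Ex I_v\geq\exp(-\lambda_v),\qquad\text{where }\lambda_v=\sum_{e\text{ at }v}\ln\frac{h}{\beta(e)-1}.$$
Each edge has two ends, and at most $m'$ edges of one color share a value of $\beta$. Thus
$$\sum_{v\text{ good}}\lambda_v\leq2Km'\sum_{i=1}^h\ln\frac hi=2Km'\ln\frac{h^h}{h!}\leq2Km.$$
By convexity of the exponential function,
$$\Ex Z\geq G\exp(-2Km/G)\geq0.4696\exp(-2/0.4696)\,Km>0.0066\,Km.$$
Each $a_j$ affects at most $2m$ of the variables $I_v$, and $\Ex\exp(-I_v)\leq1-0.63\,\Ex I_v$. Inequality~(\ref{finner}) with $f_v=\exp(-I_v)$ and $r=2m$ now gives
\begin{equation}\label{minus}
\sum_{a\in[h]^K}\exp\Big(-\frac{Z(a)}{2m}\Big)\leq h^K\exp\Big(-\frac{0.63\,\Ex Z}{2m}\Big)\leq h^K\exp(-0.002K).
\end{equation}
By the Cauchy--Schwarz inequality, $|L|^2$ is at most the product of the left-hand sides of (\ref{plus}) and~(\ref{minus}). So $|L|^2\leq h^{2K}\exp(-0.0019K)$, which proves~(\ref{claim}).
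\end{proof}

An edge of a colored graph depends on one threshold, while an element of $E$ depends on all $K$ of them. The next proof bridges this difference with no loss in the exponent.

\begin{thm}\label{thmund}
For each undirected problem, a complete list of $O(n^{(1-\delta)K})$ vectors can be computed deterministically in $O(n^{(1-\delta)K+2})$ time.
\end{thm}
\begin{proof}
Let $(V,E)$ be the input graph. For each problem we define colored graphs $H_1,H_2$ with $Kn$ edges each. From their rank functions $\rho_1,\rho_2$ we form a nonnegative, nonincreasing function $\phi$ which vanishes exactly on the feasible threshold vectors.

\emph{Paths.} To obtain $H_1$, replace each $e\in E$ by a path of $K$ edges, the $j$th of which has color $j$ and position $\pi_j(e)$. Let $H_2$ be a copy of $H_1$ with $s$ and $t$ identified. Then $\rho_1(x)-\rho_2(x)$ is 1 if $E(x)$ connects $s$ and $t$, and 0 otherwise. Put $\phi=1-\rho_1+\rho_2$.

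\emph{Spanning trees.} Take the same $H_1$. Let $H_2$ consist of disjoint cycles of length $K$, one for each $e\in E$, with the same colors and positions as the path of $e$ in $H_1$. The sets $H_1(x)$ and $H_2(x)$ have equally many edges. Their cycle spaces have dimensions $|E(x)|-\operatorname{rank}E(x)$ and $|E(x)|$, respectively. Hence $\rho_1(x)-\rho_2(x)=\operatorname{rank}E(x)$. Put $\phi=|V|-1-\rho_1+\rho_2$.

\emph{Cuts.} To obtain $H_1$, replace each $e\in E$ by $K$ parallel edges, the $j$th of which has color $j$ and position $n+1-\pi_j(e)$. One of them belongs to $H_1(n\one-x)$ exactly when $e\notin E(x)$. Let $H_2$ be a copy of $H_1$ with $s$ and $t$ identified, and put $\phi(x)=\rho_1(n\one-x)-\rho_2(n\one-x)$. This is 1 if $E\setminus E(x)$ connects $s$ and $t$, and 0 otherwise.

Apply Theorem~\ref{thmpart} to the disjoint union of $H_1$ and $H_2$, reflecting the boxes in the case of cuts. Then $\phi$ is separable on every box. If the upper corner $u$ of a box is infeasible, the box has no feasible vector. Otherwise $\phi(u)=0$, and separability gives
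$$\phi(x)=\sum_{j\in[K]}\phi(u[j\to x_j])$$
on the box. All terms are nonnegative, so $x$ is feasible if and only if every $u[j\to x_j]$ is feasible. The box thus has a least feasible vector, which can be found by $O(n)$ connectivity tests. Every minimal feasible vector is the least feasible vector of its box, so these vectors form a complete list.
\end{proof}

Lemmas~\ref{lemlist} and~\ref{lemq}(a) now give the following corollary.

\begin{cor}\label{corund}
For each undirected problem the Pareto front has $O(n^{(1-\delta)K})$ vectors, and \textsc{Min-Owa}~$\BP$ is solvable in $O(n^{(1-\delta)q+2})$ time.
\end{cor}

With $\delta=10^{-4}$, these bounds are better than $n^{K-1}$ and $n^{q-1}$ only for $K>10^4$ and $q>3\cdot10^4$, respectively. So Corollary~\ref{corund} separates the undirected problems from the directed ones, but it does not provide a practical algorithm.

\section{Summary}

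For directed paths, directed cuts and assignments we have determined the exponent of the largest Pareto front and, under SETH, the exponent of \textsc{Min-Owa}~$\BP$ for every weight vector with at least four positive weights. In these problems the network structure removes the cost of the feasibility tests, but it does not essentially reduce the number of threshold vectors. In undirected networks it removes a constant fraction of the exponent. The results are collected in Table~\ref{tabsum}.

\begin{table}[ht]
\caption{Results for $K$ scenarios and $q\geq4$ positive weights, with $\delta=10^{-4}$. The algorithm of~\cite{KZ13} takes $O(n^Kf(n))$ time. Our algorithm for assignments is randomized.}\label{tabsum}
\centering\small
\begin{tabular}{l|l|l}
\hline
 & Directed path, directed cut, & Undirected path, undirected cut,\\
 & assignment & spanning tree\\ \hline
\textsc{Min-Owa}~$\BP$ is solvable in & $O(n^{q-1})$ & $O(n^{\min\{q-1,\,(1-\delta)q+2\}})$\\
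Under SETH, it is not solvable in & $O(n^{q-1-\epsilon})$ & $O(n^{\lfloor q/2\rfloor-\epsilon})$\\ \hline
Every Pareto front has size & $O(n^{K-1})$ & $O(n^{\min\{K-1,\,(1-\delta)K\}})$\\
Some Pareto front has size & $n^{K-1}2^{-O(\sqrt{\log n})}$ & $\Omega(n^{\lfloor K/2\rfloor})$\\ \hline
\end{tabular}
\end{table}

The main question left open is the best value of $\delta$ in Corollary~\ref{corund}. By Theorem~\ref{thmpairs} it is at most $1/2$, and we have not tried to optimize the constant in Theorem~\ref{thmpart}. A gap also remains for the directed problems with $q=3$, where the lower bound on the exponent is 2 and the upper bound is governed by matrix multiplication.

\end{document}
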